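# Why Do the Design-Based Formulas for Clustered Standard Errors Hold?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abadie, Athey, Imbens, and Wooldridge (2023) derive the large sample distribution of the difference in means when both sampling and treatment assignment may be clustered, and find the limits of the robust and cluster variance estimators. This article gives a short proof of their theorem. One elementary fourth-moment bound for cluster totals supplies every law of large numbers and central limit theorem that is needed. The same bound yields their results for the fixed effect estimator. The hypotheses used here are weaker than the original ones. In particular, clusters need not be of comparable size.

## 1. Introduction

Suppose you have surveyed workers in a random subset of counties, and the chance of enrolling in a training program varies from one county to the next. You compare the average earnings of enrolled and other workers. Why should this comparison be approximately normal, and with what variance? Abadie, Athey, Imbens, and Wooldridge (2023, henceforth AAIW) answer with a five-term formula that accounts for both sampling and assignment. They show that the robust variance estimator (White, 1980) can be too small and that the cluster variance estimator (Liang and Zeger, 1986) can be much too large. Their proofs require a long series of moment calculations.

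Most of those calculations can be avoided. Every sum that matters is a sum of independent cluster totals of bounded variables. Given the draws made at the cluster level, such a total is its conditional mean plus a sum of independent centered terms. Its fourth moment can therefore be bounded once, for all the totals that arise.

This article makes three contributions. The first is a proof of the main theorem of AAIW, on least squares, from this bound and one second-moment calculation (Sections A.1 and A.2). The second is a proof of their fixed effect results from the same bound (Section A.3). The third is a by-product: both proofs work under weaker conditions. Table 1 shows what is removed.

**Table 1: The two proofs compared**

| Step | Appendix of AAIW | This article |
|---|---|---|
| Variance formula | Two variances and a covariance of arm totals, then recombined | Two orthogonal sums |
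| Limit theorems | Separate bounds for mixed third moments, arm totals, sample sizes, the Gram matrix, and squared scores | One bound |
| Unclustered design | A second Lyapunov argument | The same theorem, with clusters of size one |
| Least squares variance estimators | Matrix sandwich and rates for the residuals | Scalar products and consistency only |
| Fixed effects | Four components, their covariances, a bias term, exact binomial moments, and two central limit arguments | One score and one remainder |

The outline, which is to linearize and apply Lyapunov's theorem across clusters, is that of AAIW. They also explain the bias of the cluster variance by the means of the cluster scores, and they bound several cluster sums by sample counts. The residual $\epsilon_i$ of Section A.3 appears in their analysis of the robust fixed effect variance. Splitting a two-stage total into a conditional mean and a deviation is standard in survey sampling (Ohlsson, 1989; Chauvet and Vallée, 2020), and the bound for the deviation is an elementary case of the inequality of Rosenthal (1970). Hansen and Lee (2019) organize clustered asymptotics around bounds for cluster sums, with independent data as the case of singleton clusters. What is new here is an arrangement of these tools that makes the calculations in Table 1 unnecessary.

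The closest later proofs do not cover all the designs of AAIW. Yap (2023) treats the difference in means through a central limit theorem for multi-way dependence, but his Assumption 2 keeps the fraction of the population that is sampled away from zero. Xu and Yap (2024) treat M-estimators, with sampling probabilities that have positive limits. Fang and Ridder (2025) study a different design, with sampling without replacement and treatment constant within clusters. The only limit theorem cited in the proofs below is Lyapunov's.

## 2. The Clustering Framework

### 2.1 A Sequence of Populations

The setting is that of AAIW. All objects depend on a population index $k$, which we suppress, and limits are taken as $k\to\infty$. The letters $c$ and $C$ denote positive constants that do not depend on $k$, the cluster, or the unit. Inequalities involving them are asserted for large $k$.

There are $n$ units in $M$ nonempty clusters of sizes $n_m$. We write $i\in m$ when unit $i$ belongs to cluster $m$. The potential outcomes $y_i(0)$ and $y_i(1)$ are nonrandom and uniformly bounded. Let $\alpha$ and $\tau$ be the population averages of $y_i(0)$ and $y_i(1)-y_i(0)$, and let $\alpha_m$ and $\tau_m$ be the corresponding averages in cluster $m$.

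### 2.2 The Sampling Process

Unit $i\in m$ is observed when $R_i=Q_mS_i$ equals one. The $Q_m$ are Bernoulli$(q)$, the $S_i$ are Bernoulli$(p)$, all are independent, and $p,q\in(0,1]$. Let $N_m=\sum_{i\in m}R_i$ and $N=\sum_mN_m$, and define

$$\nu=npq,\qquad \ell=1+p\max_m n_m .$$

Thus $\nu$ is the expected sample size, and $\ell-1$ is the expected number of observations from the largest cluster if it is sampled. Throughout, we assume

$$\ell/\nu\longrightarrow0. \tag{1}$$

### 2.3 The Assignment Process

The clusters receive independent and identically distributed probabilities $A_m\in[0,1]$, with mean $\mu$ and variance $\sigma^2\le\mu(1-\mu)$. The mean is bounded away from zero and one. Given these probabilities, the treatments $W_i$ are independent, and $W_i$ is Bernoulli$(A_m)$ for $i\in m$. Assignment is independent of sampling, and the realized outcome is $Y_i=y_i(W_i)$.

## 3. The Least Squares Estimator and its Variance

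Let $\widehat\tau$ be the sample mean of $Y_i$ among the treated minus the sample mean among the controls. Here and below, an estimator may be defined arbitrarily when a denominator vanishes. The proofs show that this event has probability tending to zero.

### 3.1 Large $k$ Distribution of the Least Squares Estimator

Put $u_i(1)=y_i(1)-\alpha-\tau$ and $u_i(0)=y_i(0)-\alpha$. Each sums to zero over the population. Define

$$d_i=u_i(1)-u_i(0),\qquad g_i=\frac{u_i(1)}{\mu}+\frac{u_i(0)}{1-\mu},\qquad D_m=\sum_{i\in m}d_i,\qquad G_m=\sum_{i\in m}g_i,$$

and

$$v^{\rm robust}=\frac1n\sum_i\Big(\frac{u_i(1)^2}{\mu}+\frac{u_i(0)^2}{1-\mu}\Big)=\frac1n\sum_i\big(d_i^2+\mu(1-\mu)g_i^2\big).$$

The variance of AAIW is

$$v=v^{\rm robust}-\frac pn\sum_i d_i^2-\frac{p\sigma^2}n\sum_i g_i^2+\frac{p(1-q)}n\sum_mD_m^2+\frac{p\sigma^2}n\sum_mG_m^2 .$$

Equivalently, it is a sum of four nonnegative terms:

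$$nv=(1-p)\sum_id_i^2+\big(\mu(1-\mu)-p\sigma^2\big)\sum_ig_i^2+p(1-q)\sum_mD_m^2+p\sigma^2\sum_mG_m^2. \tag{2}$$

*Main result.* If (1) holds and

$$\liminf\, v/\ell>0, \tag{3}$$

then

$$\sqrt N(\widehat\tau-\tau)/\sqrt v\ \xrightarrow{d}\ \mathcal N(0,1). \tag{4}$$

### 3.2 The Robust and Cluster Variance Estimators

Let $\overline W$ be the treated fraction of the sample, and let $\widehat U_i$ be the residual from the regression of $Y_i$ on a constant and $W_i$. With $\widehat\xi_i=(W_i-\overline W)\widehat U_i/\{\overline W(1-\overline W)\}$, the two conventional estimators are

$$\widehat V^{\rm robust}=\frac1N\sum_iR_i\widehat\xi_i^{\,2},\qquad \widehat V^{\rm cluster}=\frac1N\sum_m\Big(\sum_{i\in m}R_i\widehat\xi_i\Big)^2 .$$

Let $v^{\rm cluster}=v+(pq/n)\sum_mD_m^2$, which is at least $v$. Under (1) alone,

$$\widehat V^{\rm robust}=v^{\rm robust}+o_p(1),\qquad \widehat V^{\rm cluster}=v^{\rm cluster}+o_p(\ell). \tag{5}$$

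If (3) also holds, both errors are $o_p(v)$, which is the form given by AAIW.

### 3.3 Discussion

AAIW prove their theorem under two alternative sets of conditions. Both are covered by the result above.

In the *clustered case*, they assume that $Mq\to\infty$, that $p\min_mn_m\ge c$, and that $\max_mn_m\le C\min_mn_m$. They also impose conditions under which at least one of

$$(1-q)\sum_m\frac{n_m}{n}\Big(\frac{D_m}{n_m}\Big)^2\qquad\text{and}\qquad\sigma^2\sum_m\frac{n_m}{n}\Big(\frac{G_m}{n_m}\Big)^2$$

is bounded away from zero. The size conditions give $\ell\le Cp\min_mn_m$. Since $\nu\ge Mqp\min_mn_m$, we have $\ell/\nu\le C/(Mq)$, which gives (1). The last two terms of (2) give $v\ge cp\min_mn_m\ge c\ell$, which is (3).

In the *unclustered case*, they assume $q=1$, $\sigma^2=0$, $np\to\infty$, and $n^{-1}\sum_ig_i^2\ge c$. The pairs $(R_i,W_i)$ are then independent and identically distributed, whatever the partition. The quantities $\widehat\tau$, $N$, $v$, $\widehat V^{\rm robust}$, and $v^{\rm robust}$ do not depend on the partition either. We may therefore make each unit its own cluster. Then $\ell\le2$ and $\nu=np$, and (2) gives $v\ge c$. So (1) and (3) hold, and (4) and the robust limit follow.

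The proof by AAIW that $\widehat V^{\rm cluster}=v^{\rm cluster}+o_p(v)$ uses the conditions of the clustered case. Section A.4 shows that this statement can fail in the unclustered case, so the restriction is not a loss.

## 4. The Fixed Effect Estimator

Let $\widetilde W_i$ and $\widetilde Y_i$ be deviations from sample cluster means, and let $H=\sum_iR_i\widetilde W_i^2$. The estimator and its residuals are

$$\widehat\tau^{\rm fixed}=H^{-1}\sum_iR_i\widetilde W_i\widetilde Y_i,\qquad \widetilde U_i=\widetilde Y_i-\widehat\tau^{\rm fixed}\widetilde W_i,$$

and the variance estimators are

$$\widetilde V^{\rm robust}=\frac N{H^2}\sum_iR_i\widetilde W_i^2\widetilde U_i^2,\qquad \widetilde V^{\rm cluster}=\frac N{H^2}\sum_m\Big(\sum_{i\in m}R_i\widetilde W_i\widetilde U_i\Big)^2 .$$

For $i\in m$, put $e_i(0)=y_i(0)-\alpha_m$ and $e_i(1)=y_i(1)-\alpha_m-\tau_m$. Each sums to zero within every cluster. Let $t_m=\tau_m-\tau=D_m/n_m$ and $\Delta=n^{-1}\sum_mn_mt_m^2$. Let $B_m=A_m(1-A_m)$, $\beta_j=E[B_m^j]$, and $\kappa=\beta_2-q\beta_1^2\ge0$. Define

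$$
\begin{aligned}
f^{\rm robust}&=\frac{E[A_m(1-A_m)^2]}n\sum_ie_i(1)^2+\frac{E[A_m^2(1-A_m)]}n\sum_ie_i(0)^2+(\beta_1-3\beta_2)\Delta,\\
f&=f^{\rm robust}-\frac{p\beta_2}n\sum_id_i^2+\kappa\Big(\frac pn\sum_mD_m^2-2\Delta\Big),\\
f^{\rm cluster}&=f^{\rm robust}-\frac{p\beta_2}n\sum_id_i^2+\beta_2\Big(\frac pn\sum_mD_m^2-2\Delta\Big).
\end{aligned}
$$

Substituting $\sum_id_i^2=\sum_i(e_i(1)-e_i(0))^2+n\Delta$ gives the expressions in AAIW. Their variances $\tilde v^{\rm robust}$, $\tilde v$, and $\tilde v^{\rm cluster}$ are these three quantities divided by $\beta_1^2$.

*Fixed effect result.* Let $h=1+p\max_mn_mt_m^2$. If (1) holds and

$$\liminf\beta_1>0,\qquad\liminf f/h>0,\qquad (Mq)^2/(\nu h)\longrightarrow0, \tag{6}$$

then

$$\frac{\sqrt N(\widehat\tau^{\rm fixed}-\tau)}{\sqrt{\tilde v}}\xrightarrow{d}\mathcal N(0,1),\qquad \widetilde V^{\rm robust}=\tilde v^{\rm robust}+o_p(1),\qquad \widetilde V^{\rm cluster}=\tilde v^{\rm cluster}+o_p(\tilde v). \tag{7}$$

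AAIW treat heterogeneous and homogeneous cluster effects separately. Section A.3 verifies that both sets of their conditions imply (1) and (6).

## 5. Implications for Practice

Under (1) and (3), least squares intervals based on $\widehat V^{\rm cluster}$ have at least nominal coverage in large samples. These conditions place no lower bound on the size of the smallest cluster.

They also cover sparse samples, with $p\max_mn_m\to0$, which the clustered conditions of AAIW exclude. There $v$ and $v^{\rm cluster}$ both equal $v^{\rm robust}+o(1)$. Either standard error is then asymptotically exact, provided that $\nu\to\infty$ and $v^{\rm robust}\ge c$.

## 6. Conclusion

The limit theory of AAIW for least squares and fixed effects follows from one bound on cluster totals. Exact calculation is needed only for the first two moments of the score. This article does not address their two new variance estimators, the causal cluster variance and the two-stage bootstrap, whose formal analysis they leave open.

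## Appendix

### A.1 Limit results

We use Lyapunov's theorem in the following form (Billingsley, 1995, Theorem 27.3). Suppose that, for each $k$, the variables $X_1,\dots,X_M$ are independent with $s^2=\sum_m\operatorname{var}(X_m)>0$. If $s^{-4}\sum_mE(X_m-EX_m)^4\to0$, then $\sum_m(X_m-EX_m)/s\xrightarrow{d}\mathcal N(0,1)$.

Write $\lambda_m=pn_m$, so that $1+\lambda_m\le\ell$ and $\sum_mq\lambda_m=\nu$.

*A Lemma for Cluster Totals.* Assume (1). For $i\in m$, let $\xi_i$ be a function of $(W_i,A_m)$, bounded uniformly in $i$ and $k$. Put

$$X_m=\sum_{i\in m}R_i\xi_i,\qquad b_m=p\sum_{i\in m}E[\xi_i\mid A_m].$$

Let $h\ge1$ be a nonrandom sequence such that $b_m^2\le C\lambda_mh$ for all $m$. The choice $h=\ell$ is always allowed, because $|b_m|\le C\lambda_m$. Then

$$EX_m^2\le Cq\lambda_mh,\qquad EX_m^4\le Cq\lambda_m\ell h^2. \tag{A.1}$$

Moreover:

(a) $\sum_mEX_m^2=O(\nu h)$ and $\sum_m(X_m-EX_m)=O_p(\sqrt{\nu h})$;

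(b) $\sum_mX_m^2=\sum_mEX_m^2+o_p(\nu h)$;

(c) if $s^2=\sum_m\operatorname{var}(X_m)\ge c\nu h$, then $\sum_m(X_m-EX_m)/s\xrightarrow{d}\mathcal N(0,1)$.

*Proof.* Write $X_m=Q_m(b_m+Z_m)$, where $Z_m=\sum_{i\in m}\zeta_i$ and $\zeta_i=S_i\xi_i-pE[\xi_i\mid A_m]$. Given $A_m$, the $\zeta_i$ are independent, centered, and bounded, with variance at most $Cp$. Hence $E[Z_m^2\mid A_m]\le C\lambda_m$ and

$$E[Z_m^4\mid A_m]\le\sum_{i\in m}E[\zeta_i^4\mid A_m]+3\big(E[Z_m^2\mid A_m]\big)^2\le C(\lambda_m+\lambda_m^2).$$

Since $Q_m$ is independent of $(b_m,Z_m)$, this proves (A.1). Summing over clusters gives $\sum_mEX_m^2\le C\nu h$ and $\sum_mEX_m^4\le C(\ell/\nu)(\nu h)^2=o((\nu h)^2)$. The $X_m$ are independent, so Chebyshev's inequality gives (a) and (b). Lyapunov's theorem gives (c), because $E(X_m-EX_m)^4\le16EX_m^4$. ∎

Taking $h=\ell$ shows that, for any such $\xi_i$,

$$\sum_iR_i\xi_i=pq\sum_iE\xi_i+O_p(\sqrt{\nu\ell}),\qquad\text{where }\sqrt{\nu\ell}=o(\nu). \tag{A.2}$$

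Taking also $\xi_i=1$ gives

$$N/\nu\xrightarrow{p}1,\qquad\sum_mN_m^2=O_p(\nu\ell). \tag{A.3}$$

### A.2 Base case: Difference in means

We apply the lemma with $h=\ell$ to

$$\xi_i=\frac{W_iu_i(1)}\mu-\frac{(1-W_i)u_i(0)}{1-\mu}=d_i+(W_i-\mu)g_i .$$

The second equality is checked at $W_i=0$ and $W_i=1$. The first gives $n^{-1}\sum_iE\xi_i^2=v^{\rm robust}$.

**The variance.** We have $X_m=\sum_{i\in m}R_id_i+\sum_{i\in m}R_i(W_i-\mu)g_i$. The two sums are orthogonal, because assignment is independent of sampling and $EW_i=\mu$. For distinct $i,j\in m$,

$$ER_i^2=pq,\quad ER_iR_j=p^2q,\quad E(W_i-\mu)^2=\mu(1-\mu),\quad E(W_i-\mu)(W_j-\mu)=\sigma^2 .$$

Therefore $EX_m=pqD_m$ and

$$EX_m^2=pq\Big\{(1-p)\sum_{i\in m}d_i^2+pD_m^2+\big(\mu(1-\mu)-p\sigma^2\big)\sum_{i\in m}g_i^2+p\sigma^2G_m^2\Big\}.$$

Summing over clusters and comparing with (2),

$$\sum_mEX_m=0,\qquad\sum_mEX_m^2=\nu v^{\rm cluster},\qquad\sum_m\operatorname{var}(X_m)=\nu v. \tag{A.4}$$

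**Large $k$ distribution.** For $w=0,1$, let $N(w)$ be the number of sampled units with $W_i=w$, and let $T(w)$ be the sum of $u_i(w)$ over those units. By (A.2) and $\sum_iu_i(w)=0$,

$$T(w)=O_p(\sqrt{\nu\ell}),\qquad N(1)/\nu=\mu+o_p(1),\qquad N(0)/\nu=1-\mu+o_p(1).$$

So both arms are nonempty with probability tending to one, and

$$\nu(\widehat\tau-\tau)=\frac{T(1)}{N(1)/\nu}-\frac{T(0)}{N(0)/\nu}=\sum_mX_m+o_p(\sqrt{\nu\ell}).$$

Divide by $\sqrt{\nu v}$. Under (3) the remainder is $o_p(1)$, and the sum converges to $\mathcal N(0,1)$ by (A.4) and part (c). Since $N/\nu\xrightarrow{p}1$, this proves (4).

**Estimation of the variance.** A least squares residual is a deviation from an arm mean, so

$$\widehat\xi_i=\frac{W_i\{u_i(1)-T(1)/N(1)\}}{\overline W}-\frac{(1-W_i)\{u_i(0)-T(0)/N(0)\}}{1-\overline W}.$$

Here $T(w)/N(w)=o_p(1)$ and $\overline W=\mu+o_p(1)$. By boundedness, $\max_{i,j}|\widehat\xi_i\widehat\xi_j-\xi_i\xi_j|=o_p(1)$.

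Now $N\widehat V^{\rm robust}$ is a sum of $N$ products $\widehat\xi_i\widehat\xi_j$, and $N\widehat V^{\rm cluster}$ is a sum of $\sum_mN_m^2$ of them. Using (A.3), followed by (A.2) in the first line and by part (b) and (A.4) in the second,

$$
\begin{aligned}
N\widehat V^{\rm robust}&=\sum_iR_i\xi_i^2+o_p(\nu)=\nu v^{\rm robust}+o_p(\nu),\\
N\widehat V^{\rm cluster}&=\sum_mX_m^2+o_p(\nu\ell)=\nu v^{\rm cluster}+o_p(\nu\ell).
\end{aligned}
$$

We have $v^{\rm robust}=O(1)$, and $v^{\rm cluster}=O(\ell)$ by part (a). Dividing by $N$ proves (5). This completes the proof of the main theorem. ∎

### A.3 Fixed effects

Let $h$ be as in Section 4. Since $h\le C\ell=o(\nu)$, condition (6) gives $Mq=o(\sqrt{\nu h})=o(\nu)$. For $i\in m$, put

$$w_i=W_i-A_m,\qquad\epsilon_i=e_i(W_i)+t_mw_i,\qquad\xi_i=w_i\epsilon_i .$$

**The variance.** Averaging over $W_i$ gives $E[\xi_i\mid A_m]=B_m(e_i(1)-e_i(0)+t_m)=B_md_i$. Thus $b_m=B_m\lambda_mt_m$ and $b_m^2\le\lambda_mh$, so the lemma applies with this $h$.

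Next,

$$\xi_i^2=w_i^2e_i(W_i)^2+2t_mw_i^3e_i(W_i)+t_m^2w_i^4 .$$

The expectations of the middle term sum to zero in each cluster, and $E[w_i^4\mid A_m]=B_m-3B_m^2$. Hence $n^{-1}\sum_iE\xi_i^2=f^{\rm robust}$. By conditional independence,

$$EX_m=pq\beta_1D_m,\qquad EX_m^2=pq\sum_{i\in m}E\xi_i^2+p^2q\beta_2\Big(D_m^2-\sum_{i\in m}d_i^2\Big).$$

It follows that

$$\sum_mEX_m=0,\qquad\sum_mEX_m^2=\nu(f^{\rm cluster}+2\beta_2\Delta),\qquad\sum_m\operatorname{var}(X_m)=\nu(f+2\kappa\Delta).$$

The extra terms are negligible, because $\Delta\le Mh/(pn)=hMq/\nu=o(h)$. The lemma and (6) now show that $f$ and $f^{\rm cluster}$ are $O(h)$, and that

$$\sum_mX_m/\sqrt{\nu f}\xrightarrow{d}\mathcal N(0,1),\qquad\sum_mX_m^2=\nu f^{\rm cluster}+o_p(\nu h). \tag{A.5}$$

**The remainder.** Let $\bar w_m$ and $\bar\epsilon_m$ be sample means in cluster $m$, set to zero if $N_m=0$. We claim that

$$\rho=\sum_mN_m(\bar w_m^2+\bar\epsilon_m^2)=O_p(Mq). \tag{A.6}$$

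Let $\eta$ denote either $w$ or $\epsilon$, and put $L_m=N_m\bar\eta_m=\sum_{i\in m}R_i\eta_i$. In both cases $\sum_{i\in m}E[\eta_i\mid A_m]=0$. So (A.1) applies to $L_m$ with $1$ in place of $h$, and $EL_m^2\le Cq\lambda_m$. Since $\bar\eta_m$ is bounded and $L_m=0$ when $Q_m=0$,

$$\lambda_mN_m\bar\eta_m^2=L_m^2+(\lambda_m-N_m)\bar\eta_mL_m\le C\{L_m^2+Q_m(N_m-\lambda_m)^2\}.$$

Given $Q_m=1$, the count $N_m$ is binomial with mean $\lambda_m$ and variance at most $\lambda_m$. The right side therefore has expectation at most $Cq\lambda_m$. Thus $E\rho\le CMq$, which proves (A.6).

**Large $k$ distribution.** Within a cluster, $Y_i-\tau W_i$ differs from $\epsilon_i$ by the common term $\alpha_m+t_mA_m$. For sampled units, then,

$$\widetilde W_i=w_i-\bar w_m,\qquad\widetilde Y_i-\tau\widetilde W_i=\epsilon_i-\bar\epsilon_m .$$

Put $\delta=\widehat\tau^{\rm fixed}-\tau$. By (A.2) and (A.6),

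$$
\begin{aligned}
H&=\sum_iR_iw_i^2-\sum_mN_m\bar w_m^2=\nu\beta_1+o_p(\nu),\\
H\delta&=\sum_m(X_m-N_m\bar w_m\bar\epsilon_m)=\sum_mX_m+o_p(\sqrt{\nu h}).
\end{aligned}
$$

Together with (A.3), (A.5), and (6), these give the central limit theorem in (7). They also give $\delta=O_p(\sqrt{h/\nu})=o_p(1)$.

**Estimation of the variance.** The residual is $\widetilde U_i=\epsilon_i-\bar\epsilon_m-\delta\widetilde W_i$. Hence

$$\widehat X_m:=\sum_{i\in m}R_i\widetilde W_i\widetilde U_i=X_m-N_m\bar w_m\bar\epsilon_m-\delta\sum_{i\in m}R_i\widetilde W_i^2 .$$

In the Euclidean norm on $\mathbb R^M$, (A.3) and (A.6) give

$$\|\widehat X-X\|\le\rho+|\delta|\Big(\sum_mN_m^2\Big)^{1/2}=O_p(Mq+\sqrt{h\ell})=o_p(\sqrt{\nu h}).$$

Since $\|X\|^2=O_p(\nu h)$, (A.5) yields $\sum_m\widehat X_m^2=\nu f^{\rm cluster}+o_p(\nu h)$.

For the robust estimator, on the event $|\delta|\le1$ boundedness gives

$$|\widetilde W_i^2\widetilde U_i^2-\xi_i^2|\le C(|\bar w_m|+|\bar\epsilon_m|+|\delta|).$$

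By Cauchy–Schwarz, the sum of this bound over the sample is at most $C(\sqrt{N\rho}+N|\delta|)=o_p(\nu)$. So (A.2) yields $\sum_iR_i\widetilde W_i^2\widetilde U_i^2=\nu f^{\rm robust}+o_p(\nu)$.

Multiplying the two sums by $N/H^2=(1+o_p(1))/(\nu\beta_1^2)$, and using $\tilde v\ge ch$, completes the proof of (7). ∎

**The conditions of AAIW.** They assume that $Mq\to\infty$, $Mq/(pn/M)\to0$, $\max_mn_m\le C\min_mn_m$, and $c\le A_m\le1-c$. Then $p\min_mn_m\to\infty$, and (1) follows as in Section 3.3. Also $\beta_1\ge c$ and $(Mq)^2/\nu=Mq/(pn/M)\to0$. It remains to check that $f\ge ch$ in each of their two cases.

In the first case, $\Delta\ge c$ and $\max\{\operatorname{var}(B_m),1-q\}\ge c$. Then $\kappa=\operatorname{var}(B_m)+(1-q)\beta_1^2\ge c$, and

$$f\ge\kappa\Delta\,p\min_mn_m-C\ge c\ell\ge ch .$$

In the second case, all $t_m$ vanish and $n^{-1}\sum_iEJ_i^2\ge c$, where $J_i=e_i(1)/A_m+e_i(0)/(1-A_m)$. Then $h=1$, and $\xi_i$ takes the values $(1-A_m)e_i(1)$ and $-A_me_i(0)$, so $\operatorname{var}(\xi_i\mid A_m)=B_m^3J_i^2$. Since $p\le1$,

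$$f=\frac1n\sum_iE\big[\xi_i^2-p\,(E[\xi_i\mid A_m])^2\big]\ge\frac1n\sum_iE[B_m^3J_i^2]\ge c .$$

### A.4 The cluster variance in the unclustered case

This example is not used in the proofs. Take $q=1$, $\sigma^2=0$, $p=\mu=1/2$, and an even number $M\to\infty$ of clusters of size $M^2$. Let $y_i(0)=0$ and $y_i(1)=s_m$ for $i\in m$, where half of the $s_m$ equal $1$ and half equal $-1$. The conditions of the unclustered case hold, with $\tau=0$, $v=3/2$, and $v^{\rm cluster}=3/2+\nu/M$.

Let $K_m$ count the sampled treated units in cluster $m$. Then $\sum_ms_mK_m(s_m-\widehat\tau)=N(1)(1-\widehat\tau^2)$, so Cauchy–Schwarz gives

$$\widehat V^{\rm cluster}=\frac N{N(1)^2}\sum_mK_m^2(s_m-\widehat\tau)^2\ge\frac NM(1-\widehat\tau^2)^2 .$$

By (4), $N\widehat\tau^2=O_p(1)$, and therefore

$$\widehat V^{\rm cluster}-v^{\rm cluster}\ge(N-\nu)/M-O_p(1).$$

The variable $(N-\nu)/M$ is a centered and rescaled binomial with standard deviation $\sqrt M/2$. It exceeds any fixed constant with probability tending to $1/2$. Hence $\widehat V^{\rm cluster}-v^{\rm cluster}$ is not $o_p(v)$.
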